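# ON THE INTERCHANGE OF SUBDIFFERENTIATION AND CONDITIONAL EXPECTATION WHEN INFORMATION IS NOT NESTED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider convex integral functionals in which each argument may depend only on its own subset of finitely many independent nonatomic signals. The integrand has a nonrandom domain and is summable on the relative interior of that domain. We show that subdifferentiation commutes with the corresponding conditional expectations for all polyhedral domains if and only if the subsets form a totally balanced family. We also determine exactly which groups of arguments may, in addition, be subjected to arbitrary convex constraints.

---

This paper concerns convex stochastic programs in which several decisions, taken on different information, are bound by common constraints. The aim is to decide for which patterns of information, and for which constraints, subdifferentiation and conditional expectation can be interchanged. These are the cases in which information always has a summable shadow price.

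Fix a complete probability space $(\Omega,\mathcal A,P)$, a finite set $V$, and for each $S\subset V$ a $\sigma$-field $\mathcal G_S\subset\mathcal A$ containing the null sets. We assume that, under some probability $P_0$ equivalent to $P$, the conditional expectations $E_S$ given $\mathcal G_S$ satisfy

$$E_SE_T=E_{S\cap T}. \tag{1}$$

In the main example $\mathcal G_S$ is generated by random vectors $\xi_w$, $w\in S$, called *signals*, and the joint law of all the signals is equivalent to the product of their laws. If these laws are also nonatomic, we speak of *diffuse signals*.

There are $k$ agents. Agent $i$ has the information $\mathcal G_{S_i}$ and chooses a vector in $\mathbb R^{n_i}$. With $n=\sum n_i$, the space of policies is

$$X=L^\infty_{n_1}(\mathcal G_{S_1})\times\dots\times L^\infty_{n_k}(\mathcal G_{S_k})\subset L^\infty_n(\mathcal A).$$

The cost is a normal convex integrand $f:\Omega\times\mathbb R^n\to\mathbb R\cup\{+\infty\}$ such that

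$$\operatorname{cl}\operatorname{dom}f(\omega,\cdot)=D\ \text{ for a fixed nonempty set }D, \tag{2}$$

$$f(\cdot,z)\text{ is summable for every }z\in\operatorname{ri}D. \tag{3}$$

Put $I_f(x)=Ef(\cdot,x(\cdot))$, and let $J$ be the restriction of $I_f$ to $X$. We write $\partial J(x)$ for the set of subgradients of $J$ in $\prod L^1_{n_i}(\mathcal G_{S_i})$, and $E^{\mathcal S}v$ for the function with components $E[v_i\mid\mathcal G_{S_i}]$. The *interchange formula* asserts that, whenever $J(x)$ is finite,

$$\partial J(x)=\{E^{\mathcal S}v\mid v\in L^1_n(\mathcal A),\ v(\omega)\in\partial f(\omega,x(\omega))\text{ a.s.}\}. \tag{4}$$

The inclusion $\supset$ is immediate. If $x$ minimizes $J$, the other inclusion yields a *shadow price of information*: a summable $v$ with $E^{\mathcal S}v=0$ such that $x(\omega)$ almost surely minimizes $f(\omega,z)-v(\omega)\cdot z$ over all $z$.

For $k=1$, formula (4) is the identity $\partial E^{\mathcal G}f=E^{\mathcal G}\partial f$ of Rockafellar and Wets [16]. Under summability and continuity assumptions, they allow the domain to be $\mathcal G$-measurable. They treat filtrations in [15], and Pennanen and Perkkiö [10, 11] weaken the hypotheses needed there. Evstigneev [4] and Evstigneev and Taksar [5] give sufficient conditions for summable multipliers when decisions are indexed by a directed graph. Linear programs with non-nested information go back to Radner [12], and the approach of [15] is applied to team problems in [6]. We know of no published characterization of the information patterns for which (4) holds.

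For a filtration, the obstacle to (4) is the randomness of the domain. Without nesting there is a second obstacle, as the following example shows. Let the signals be independent and diffuse, with $w\in S_j\setminus S_l$ and $w'\in S_l\setminus S_j$. Let $\eta$ and $\eta'$ be functions of $\xi_w$ and $\xi_{w'}$, uniform on $[-1,1]$. Take a closed convex set $K$ and bounded Borel functions $z,e$ on $[-1,1]$, with $e(t)$ normal to $K$ at $z(t)\in K$. Put
$$x_j=z(\eta),\quad x_l=z(\eta'),\quad u_j=e(\eta),\quad u_l=e(\eta'),$$
and $u_i=0$ for the other agents. Then

$$E[u\cdot(y-x)]\le0\quad\text{for all }y\in X\text{ with }\tfrac12(y_j+y_l)\in K\text{ a.s.} \tag{5}$$

Indeed, conditioning on $(\eta,\eta')$ turns $y_j,y_l$ into functions $\bar y_j(\eta),\bar y_l(\eta')$ with midpoint in $K$. By independence, $K$ contains the midpoint of any two points of their respective essential ranges. Hence $e(t)\cdot(\bar y_j(t)+\bar y_l(t)-2z(t))\le0$ for almost every $t$, and integration gives (5).

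Now let $K$ be the unit disc, let $z=e$ run through an arc of the unit circle in the positive quadrant, and let $f$ be the indicator of the constraint in (5). Then $0\ne u\in\partial J(x)$. But the constraint is almost surely inactive at $x$, so the right side of (4) is $\{0\}$.

We therefore distinguish linear constraints from the others. Let $\mathcal I$ be a family, possibly empty, of nonempty groups of agents, and write $z_I=(z_i)_{i\in I}$. We consider domains

$$D=\{z\in\mathbb R^n\mid a_j\cdot z\le b_j\ (j=1,\dots,p),\ \ z_I\in C_I\ (I\in\mathcal I)\}, \tag{6}$$

where the $C_I$ are arbitrary closed convex sets.

A *cycle* in a family of subsets of $V$ consists of members $U_1,\dots,U_m$ and distinct elements $w_1,\dots,w_m$, with $m\ge3$, such that
$$U_j\cap\{w_1,\dots,w_m\}=\{w_j,w_{j+1}\}\qquad(\text{indices mod }m).$$
A family without cycles is called *totally balanced*. We call a set $S\subset V$ *ordered*, relative to the family, if its intersections with the members of the family form a chain under inclusion.

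**THEOREM.** *Assume (1), and consider the conditions*

*(A) the family $S_1,\dots,S_k$ has no cycle;*

*(B) for each $I\in\mathcal I$, the set $S_I=\bigcup_{i\in I}S_i$ is ordered.*

*If (A) and (B) hold, then (4) holds for every normal convex integrand satisfying (2) and (3) with $D$ of the form (6).*

*Conversely, suppose the signals are diffuse and (A) or (B) fails. Then (4) fails for the indicator of a compact set of the form (6) with nonempty interior, and with all $n_i\le2$.*

*Proof.* Formula (4) says that a certain linear functional on $X$ is represented by a summable selection of $\partial f(\cdot,x(\cdot))$. This is unaffected if we replace $P$ by $P_0$ and multiply $f$ and $v$ by $dP/dP_0$. So we take $P=P_0$.

For the sufficiency we make two further normalizations. We translate $D$ so that $0\in\operatorname{ri}D$. We also assume that $\mathcal G_\emptyset$ is trivial. If it is not, adjoin a new element to $V$ and to every $S_i$, and assign the trivial field to the sets that omit it. This preserves (1), (A) and (B).

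A *charge* is a finite vector $\pi$ of continuous linear functionals on $L^\infty(\mathcal A)$. Its value at a scalar function $\varphi$ is the vector $\pi[\varphi]$. For a vector function $y$ we put $\langle\pi,y\rangle=\sum_j\pi_j[y_j]$. Summable functions are regarded as charges. Given a closed convex cone $K$, we call $\pi$ *$K$-valued* if $\pi[\varphi]\in K$ for all $\varphi\ge0$. For a summable function this means that its values lie in $K$ a.s. We write $\pi\equiv_S\pi'$ if the two charges agree on $L^\infty(\mathcal G_S)$.

*Step 1. Extension of a subgradient.* Let $u\in\partial J(x)$. Let $L$ be the span of $D$, and $Y$ the space of bounded $L$-valued functions.

By (3) and convexity, $I_f$ is bounded above on the functions with values in any fixed polytope in $\operatorname{ri}D$. Also, a measurable selection of $\partial f(\cdot,0)\cap L$ is summable, and $I_{f^*}$ is finite at it. It follows that $I_f$ is proper, and continuous at $0$ relative to $Y$. Moreover $\operatorname{dom}I_f$ contains $(1-\varepsilon)y$ for every bounded selection $y$ of $D$ and $0<\varepsilon<1$.

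The sum rule in $Y$ now gives a subgradient $\Phi$ of $I_f|_Y$ at $x$ that agrees with $u$ on $X\cap Y$. Extend $\Phi$ to $L^\infty_n$ by orthogonal projection on $L$. We must correct it so that it agrees with $u$ on all of $X$. Put
$$\Delta_T=\sum_{U\subset T}(-1)^{|T\setminus U|}E_U,\qquad M_T=\{z\mid z_i=0\text{ unless }T\subset S_i\}.$$
By (1), each $y\in X$ has the Hoeffding decomposition $y=\sum_T\Delta_Ty$, in which $\Delta_Ty$ is $\mathcal G_T$-measurable with values in $M_T$. Every bounded function with these two properties belongs to $X$.

Choose a linear map $\Theta_T$ of $\mathbb R^n$ that vanishes on $L$ and is the identity on a complement of $M_T\cap L$ in $M_T$. The bounded operator $\Theta=\sum_T\Theta_T\Delta_T$ vanishes on $Y$, and $y-\Theta y\in X\cap Y$ for $y\in X$. Consequently

$$\Phi'=\Phi+(u-\Phi)\circ\Theta \tag{7}$$

is a subgradient of $I_f$ at $x$ in $(L_n^\infty)^*$ that agrees with $u$ on $X$.

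Since $I_f$ and $I_{f^*}$ are finite somewhere, [14, Corollary 1B] applies. It gives $\Phi'=v+\rho$, where $v$ is a summable selection of $\partial f(\cdot,x(\cdot))$ and $\rho$ is normal to $\operatorname{dom}I_f$ at $x$. By density,

$$\langle\rho,y-x\rangle\le0\quad\text{for all bounded selections }y\text{ of }D. \tag{8}$$

If $D=L$, the proof ends here, whatever the sets $S_i$. For then $\rho$ vanishes on $Y$, so $v$ agrees with $u$ on $X\cap Y$. As in (7), the summable function $v+\sum_T\Theta_T^\top\Delta_T(u-v)$ agrees with $u$ on $X$. It is still a selection of $\partial f(\cdot,x(\cdot))$, because the added term takes values in $L^\perp$.

*Step 2. Reduction to a linear system.* An inequality in (6) that is active at $0$ holds with equality throughout $L$. Each $C_I$ may be replaced by the closure of the projection of $D$. Thus, within $L$, we may describe $D$ by constraints with $b_j>0$, and with $0$ interior to $C_I$ relative to the projection $L_I$ of $L$. The function $0$ is then a Slater point in $Y$. The rule for normal cones turns (8) into

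$$\langle\rho,y\rangle=\sum_j\pi_j[a_j\cdot y]+\sum_I\langle\rho_I,y_I\rangle\qquad(y\in Y). \tag{9}$$

Here $\pi_j\ge0$, $\pi_j[b_j-a_j\cdot x]=0$, and $\rho_I$ is normal at $x_I$ to the bounded selections of $C_I$.

Extend $\rho_I$ by orthogonal projection on $L_I$. The two sides of (9) then differ by a functional that vanishes on $Y$. Adjoin to the $a_j$ a basis of $L^\perp$ and its negative, with $b_j=0$, and split the coordinates of that functional into positive and negative parts. Then (9) holds on all of $L^\infty_n$, with the same properties.

Put $\tau_I[\varphi]=\langle\rho_I,\varphi x_I\rangle$. Testing normality on $x_I+\varphi(z-x_I)$, with $0\le\varphi\le1$ and $z\in C_I$, shows that $(\rho_I,\tau_I)$ is valued in the closed convex cone
$$\widehat C_I=\{(r,t)\mid r\cdot z\le t\text{ for all }z\in C_I\}.$$
Since $\rho$ agrees with $u-v$ on $X$,

$$\sum_ja_{ji}\pi_j+\sum_{I\ni i}\rho_{I,i}\equiv_{S_i}u_i-v_i\quad(1\le i\le k),\qquad \sum_jb_j\pi_j+\sum_I\tau_I\equiv_\emptyset(u-v)\cdot x. \tag{10}$$

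It suffices to solve (10) with summable functions $\lambda_j\ge0$ and $(r_I,t_I)\in\widehat C_I$ in place of the charges. To see this, complete $r_I$ by zeros and set
$$g=\sum\lambda_ja_j+\sum r_I,\qquad t=\sum\lambda_jb_j+\sum t_I.$$
Almost surely $g\cdot z\le t$ for all $z\in D$. By (10), $E^{\mathcal S}(v+g)=u$ and $Et=E[g\cdot x]$. Hence $t=g\cdot x$ a.s., so $g(\omega)$ is normal to $D$ at $x(\omega)$. Thus $v+g$ is the selection required in (4).

The summable solution will come from the following assertion.

> **Claim.** Let $\mathcal T$ be a nonempty family of distinct subsets of $V$ without cycles. For each $S\in\mathcal T$ let $B_S,H_S$ be matrices, $u_S$ a summable function, and $K_S$ a closed convex cone that equals $\{0\}$ unless $S$ is ordered relative to $\mathcal T$. If the system
> $$\pi\ge0,\qquad \theta_S\text{ is }K_S\text{-valued},\qquad B_S\pi+H_S\theta_S\equiv_Su_S\qquad(S\in\mathcal T) \tag{11}$$
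> has a solution in charges, then it has one in summable functions.

Several equations attached to the same set can always be merged, by stacking them and taking the product of their cones. To bring (10) into the form (11), let $\mathcal T$ consist of $\emptyset$ and the $S_i$. By (B), each $S_I$ is one of the $S_i$ and is ordered. Let $\pi$ list the $\pi_j$ together with the positive and negative parts of all components of the $(\rho_I,\tau_I)$, so that $(\rho_I,\tau_I)=N_I\pi$ for a matrix $N_I$. Express (10) in terms of $\pi$, and add the requirement that $N_I\pi$ agree on $\mathcal G_{S_I}$ with a $\widehat C_I$-valued charge. A summable solution of this system gives one of (10), because $S_I$ contains $\emptyset$ and each $S_i$ with $i\in I$.

*Step 3. Proof of the Claim.* We use three facts.

(a) A continuous linear functional on $L^\infty(\mathcal G_S)$ is uniquely the sum of a summable function and a singular functional. Both parts depend linearly on it, and both are nonnegative when it is (Yosida and Hewitt [19]). Since a closed convex cone $K$ is an intersection of half-spaces, both parts of a $K$-valued charge are $K$-valued.

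(b) If a charge $\sigma$ is valued in the cone generated by the columns of a matrix $R$, then $\sigma=R\pi'$ for a charge $\pi'\ge0$. Indeed, identify $L^\infty$ with the continuous functions on a compact space. Then $\sigma$ has a bounded density with respect to a positive Radon measure, and this density takes values in the cone. By Carathéodory's theorem, $R$ has a nonnegative Borel right inverse of linear growth on the cone. Apply it to the density.

(c) A family without cycles whose union is nonempty has a *nest point*, that is, an element of the union such that the members containing it form a chain (Brouwer and Kolen [1]).

Take a solution of (11) in charges, and any $S\in\mathcal T$. By (a),
$$(\pi,\theta_S)\equiv_S(\alpha,\gamma)+(\sigma,\sigma').$$
Here $(\alpha,\gamma)$ is summable and $\mathcal G_S$-measurable, while $(\sigma,\sigma')$ is singular on $L^\infty(\mathcal G_S)$ and is extended to $L^\infty(\mathcal A)$ by composition with $E_S$. Separating the two parts of the equation for $S$, we obtain

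$$\alpha\ge0,\qquad\gamma\in K_S,\qquad B_S\alpha+H_S\gamma=E_Su_S, \tag{12}$$

and $(\sigma,\sigma')$ is valued in the closed convex cone
$$K'=\{(z,z')\mid z\ge0,\ z'\in K_S,\ B_Sz+H_Sz'=0\}.$$

We argue by induction on $d=\sum_{S\in\mathcal T}|S|$. If $d=0$, then $\mathcal T=\{\emptyset\}$ and (12) provides the solution.

Let $d>0$. Choose a nest point $w$ that lies in as few members as possible. Then

$$\text{an ordered member containing }w\text{ is included in every member containing }w. \tag{13}$$

Indeed, let $U\ni w$ be ordered and let $w'\in U$. The family of members containing $w'$ is comparable with the family of members containing $w$, since otherwise $U$ would have two incomparable intersections. It cannot be strictly smaller, for then $w'$ would be a nest point lying in fewer members. This proves (13).

Let $S$ be the largest member containing $w$, and put $T=S\setminus\{w\}$. Let $\mathcal T'$ be obtained from $\mathcal T$ by replacing $S$ with $T$. This lowers $d$, and the new family has the following properties.

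- It has no cycle. The members containing $w$ still form a chain, so a cycle could not involve the element $w$, and it would therefore give a cycle of $\mathcal T$.
- An ordered member $U\ne S$ remains ordered. This is clear if $w\notin U$. If $w\in U$, the only new intersection is $U\setminus\{w\}$, and by (13) each old one either equals $U$ or omits $w$.
- If $S$ was ordered, then $T$ is ordered.

We form a system on $\mathcal T'$, using the decomposition above for this $S$. The equations for members not containing $w$ are kept. For the rest there are two cases.

Suppose first that $K_S=\{0\}$. Let the columns of $R$ generate the cone $\{z\ge0\mid B_Sz=0\}$. By (b), $\sigma=R\pi'$ with $\pi'\ge0$. Take $(\pi,\pi')$ as the new nonnegative unknown, and replace the equations for the members containing $w$ by

$$\pi-R\pi'\equiv_T\alpha,\qquad B_UR\pi'+H_U\theta_U\equiv_Uu_U-B_U\alpha\quad(w\in U\ne S). \tag{14}$$

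Our charges satisfy these equations, because all these $U$ lie in $S$. By induction the new system has a summable solution $\lambda,\lambda',(r_U)$. Put $\nu=\alpha+RE_S\lambda'$ and $r_S=0$.

Suppose next that $K_S\ne\{0\}$. Then $S$ is ordered, and by (13) it is the only member containing $w$. Replace its equation by $\pi-\sigma\equiv_T\alpha$, with $(\sigma,\sigma')$ as a $K'$-valued unknown. This is allowed because $T$ is ordered. By induction there is a summable solution $\lambda,(s,s'),(r_U)$. Put $\nu=\alpha+E_Ss$ and $r_S=\gamma+s'$.

In both cases $\nu$ is nonnegative and $\mathcal G_S$-measurable. By (12) and the new equations, $\nu$ and the $r_U$ satisfy the equations (11) for the members containing $w$. The function $\lambda$ and the $r_U$ satisfy the other equations, and $\nu\equiv_T\lambda$.

It remains to join $\nu$ and $\lambda$. Let $W=V\setminus\{w\}$, and put $\kappa=E_W\lambda$ and $\beta=E_T\nu=E_T\kappa$. Define componentwise

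$$\mu=\nu\kappa/\beta, \tag{15}$$

with $\mu=0$ where $\beta=0$. Both $\nu$ and $\kappa$ vanish a.s. on that set. By (1), $E_S\kappa=\beta=E_W\nu$. Therefore $E_S\mu=\nu$ and $E_W\mu=\kappa$; in particular $\mu$ is summable. Every member of $\mathcal T$ lies in $S$ if it contains $w$, and in $W$ otherwise. So $\mu$ and the $r_U$ solve (11). This proves the Claim and the sufficiency.

*Step 4. Necessity.* The signals are now independent and diffuse. Agents not involved in a construction choose a number in $[-1,1]$, and have $x_i=u_i=0$.

Suppose $S_1,\dots,S_m$ and $w_1,\dots,w_m$ form a cycle. Let $\eta_j$ be a function of $\xi_{w_j}$, uniform on $[-1,1]$. Consider the quadratic form
$$Q(t)=\cos(\pi/m)\sum_{j=1}^mt_j^2-\sum_{j=1}^{m-1}t_jt_{j+1}+t_mt_1.$$
The orthogonal map $t\mapsto(t_2,\dots,t_m,-t_1)$ has the $m$-th roots of $-1$ as eigenvalues. Hence $Q\ge0$, and $Q$ vanishes exactly on the plane of vectors
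$$\zeta_j=Z_1\cos(j\pi/m)+Z_2\sin(j\pi/m),\qquad Z\in\mathbb R^2.$$
Since $m\ge3$, we have $Q(\eta)>0$ a.s. Write $Q(t)=\sum_jQ_j(t_j,t_{j+1})$, with indices mod $m$.

Let $Z$ be uniform on the unit disc. Each pair $(\zeta_j,\zeta_{j+1})$ is uniform on a nondegenerate ellipse, so it has a bounded density $p_j$ with respect to the uniform law on $[-1,1]^2$. Put $u_j=p_j(\eta_j,\eta_{j+1})$. Then

$$E[u\cdot y]\le0\quad\text{for all }y\in X\text{ with }y_1+\dots+y_m\le0\text{ a.s.} \tag{16}$$

Indeed, conditioning on $\eta$ gives bounded functions with $\sum\bar y_j(t_j,t_{j+1})\le0$ almost everywhere on $[-1,1]^m$. Integrate this against the absolutely continuous law of $(1-\varepsilon)\zeta+\varepsilon\eta$, with $\zeta$ and $\eta$ independent. As $\varepsilon\downarrow0$ its pair densities converge in $L^1$ to the $p_j$, which gives (16).

Let $D=\{z\in[-1,1]^k\mid z_1+\dots+z_m\le0\}$. Put $x_j=-\delta Q_j(\eta_j,\eta_{j+1})$ with $\delta>0$ small. Then $E[u\cdot x]=-\delta EQ(\zeta)=0$, so $u\in\partial J(x)$ for the indicator of $D$. But $x(\omega)\in\operatorname{int}D$ a.s., and $u\ne0$. Thus (4) fails.

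Finally, suppose (B) fails for $I$. If two agents of $I$ have incomparable sets, use the example following (5), with the decisions also confined to a large box. Otherwise $S_I=S_i$ for some $i\in I$, and there are other agents $j,l$ and elements $w,w'\in S_i$ with $w\in S_j\setminus S_l$ and $w'\in S_l\setminus S_j$. Define $D$, within a large box, by
$$\tfrac12(z_j+z_l)\le z_i\ \text{ in }\mathbb R^2,\qquad|z_i|\le1.$$
Take $x_j,x_l,u$ as in that example, and $x_i=\frac12(x_j+x_l)$. Applying (5) to the disc plus the negative quadrant gives $u\in\partial J(x)$. Since $|x_i|<1$ a.s., a normal vector to $D$ at $x(\omega)$ has $v_j=v_l=\lambda$ and $v_i=-2\lambda$ for some $\lambda\ge0$. The condition $E[v_i\mid\mathcal G_{S_i}]=u_i=0$ forces $\lambda=0$, which contradicts $u_j\ne0$. $\square$

The use of (a) to remove singular multipliers follows [15, 16]. Formula (15) is the classical gluing of consistent marginals, as in Vorob'ev [18]. The difficulty here is that a singular part which cancels in one agent's equation may be needed in another's, so it can be neither discarded nor glued. Equations (14) pass it on to a smaller information pattern instead. Elimination of nest points is a known device in discrete problems; see for instance [9]. The form $Q$ is the familiar obstruction to positive semidefinite completion along a cycle (cf. [8]), and the regularity of measures with overlapping marginals is studied in [7].

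Among semialgebraic sets, the restriction to polyhedra cannot be relaxed at all.

**COROLLARY 1.** *Let the signals be diffuse, and let $K$ be a nonempty closed convex semialgebraic set. Formula (4) holds for all $f$ satisfying (2) and (3), with $D$ any inverse image of $K$ under an affine map, if and only if one of the following holds:*

*(i) the sets $S_i$ form a chain;*

*(ii) the sets $S_i$ have no cycle and $K$ is polyhedral;*

*(iii) $K$ is affine.*

*Proof.* In case (i), apply the Theorem with a single group containing all agents. In case (ii), take $\mathcal I=\emptyset$. Case (iii) was settled in Step 1.

Suppose there is a cycle and $K$ is not affine. Consider a line through a relative interior point and a relative boundary point of $K$. Suitably parametrized, it meets $K$ in an interval that contains $[-1,0]$ and has maximum $0$. Require $z_1+\dots+z_m$ to lie in that interval. The first construction of Step 4 then applies.

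Suppose the $S_i$ are not a chain and $K$ is not polyhedral. Passing to the affine hull, we may assume that $K$ has interior points. The unit vectors that span an extreme ray of some normal cone of $K$ form a semialgebraic set. This set is infinite, because $K$ is the intersection of its tangent half-spaces [13, Theorem 18.8]. It therefore contains an arc $e(t)$. Passing to a subarc, semialgebraic choice gives a bounded Borel function $z(t)$ such that $e(t)$ spans an extreme ray of the normal cone at $z(t)$.

Use these functions in (5), with $f$ the indicator of the constraint there. A selection $v$ as in (4) has $v_j=v_l$. This vector is normal to $K$ at the midpoint of $z(\eta)$ and $z(\eta')$, hence at both points. Its conditional mean given $\eta$ is $e(\eta)$, so by extremality it lies on the ray of $e(\eta)$. Likewise it lies on the ray of $e(\eta')$. These rays are a.s. distinct. Hence $v_j=0$, a contradiction. $\square$

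A linear program with finitely many scenarios always has multipliers. There, condition (A) decides whether they stay under control as the scenarios are refined.

**COROLLARY 2.** *Let the signals be independent, with arbitrary laws. Let $f(\omega,z)=c(\omega)\cdot z$ on a nonempty polytope $D$ and $+\infty$ elsewhere, with $|c|\le1$. Put $d=\sum|S_i|$ and $1/q=1-2^{-d}$.*

*If the $S_i$ have no cycle, every minimizer has a shadow price with $\|v\|_q\le M$, where $M$ depends only on $D$, the $n_i$ and the $S_i$.*

*If they have a cycle, there is a sequence of such problems, with one polytope $D$, finitely valued signals and minimizer $0$, for which no choice of shadow prices is uniformly integrable.*

*Proof.* In Step 1 take $u=0$, $v=c$ and $\rho=\Phi'-c$, which satisfies (8). The matrices in (10) and the sup norms of its right sides are then controlled by the stated data, and all cones $K_S$ are $\{0\}$. It suffices to show, along the induction of Step 3, that such a system has a solution whose $L^q$ norm is at most a constant times $\max\|u_S\|_\infty$.

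Replace $\alpha(\omega)$ by the point of least norm in $\{a\mid0\le a\le\alpha(\omega),\ B_Sa=B_S\alpha(\omega)\}$, and add the difference to $\sigma$. This is harmless, since the induction uses only that $\sigma\ge0$ and $B_S\sigma=0$. The support of the new vector carries no nonzero nonnegative element of $\ker B_S$. There are finitely many possible supports, so compactness gives
$$|\alpha|\le\text{const}\,|B_S\alpha|\le\text{const}\,\|u_S\|_\infty.$$
This settles $d=0$ and bounds the right sides in (14).

By induction, $\nu$ and $\kappa$ are bounded in $L^r$, where $1/r=1-2^{1-d}$. Note that $1/q=\frac12(1+1/r)$. Write $\|\cdot\|_{r,T}$ for the conditional $L^r$ norm given $\mathcal G_T$. For each component, Hölder's inequality gives $\|\nu\|_{q,T}^2\le\beta\|\nu\|_{r,T}$, and the same for $\kappa$. Using (1) and $q\le r$, we get
$$E\mu^q=E\big[\beta^{-q}\,E_T\nu^q\,E_T\kappa^q\big]\le E\big[(\|\nu\|_{r,T}\|\kappa\|_{r,T})^{q/2}\big]\le(\|\nu\|_r\|\kappa\|_r)^{q/2}.$$
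This completes the induction.

If there is a cycle, take $D$ and $u$ from the first construction of Step 4, and scale $u$ so that $|u|\le1$. Discretize the signals by increasing finite partitions that generate them, and let $-c_j$ be the conditional expectation of $u_j$ given agent $j$'s discretized signals. By (16), $0$ is optimal. A shadow price has $v_j=c_j+\lambda$ for $j\le m$, with $\lambda\ge0$. If these prices were uniformly integrable, a weak limit $\lambda\ge0$ would satisfy $E_{S_j}\lambda=u_j$ for $j\le m$. Then $E[\lambda Q(\eta)]=0$, so $\lambda=0$, a contradiction. $\square$

As in [16], the domain may be random, provided every agent knows it.

**COROLLARY 3.** *Let $\Omega$ be the product space of independent signals, one of which is observed by all agents. Write $\omega=(s,\omega')$, where $s$ is that signal. Assume (A) and (B). Let $f$ be a Borel normal convex integrand such that each $f(s,\cdot,\cdot)$ satisfies (2) and (3), with a domain $D(s)$ of the form (6). Suppose there are $x^0\in X$, $\varepsilon>0$ and a summable $h$ such that $f(\omega,z)\ge-h(\omega)(1+|z|)$ for all $z$, and $f(\omega,z)\le h(\omega)$ for $|z-x^0(\omega)|\le\varepsilon$. Then (4) holds.*

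*Proof.* Let $u\in\partial J(x)$. The policies for fixed $s$ form a Borel subset of a separable $L^1$ space, and the integrals over $\omega'$ are jointly measurable in $s$ and the policy.

For almost every $s$, the function $u(s,\cdot)$ is a subgradient at $x(s,\cdot)$ for the problem with $s$ fixed. Otherwise the measurable selection theorem [3, Theorem III.22] would give policies $y(s,\cdot)$ violating the subgradient inequality on a set of positive measure. Using $y$ on a nonnull subset where it and $\int|f(s,\omega',y)|\,P(d\omega')$ are bounded, and $x$ elsewhere, would contradict $u\in\partial J(x)$.

The Theorem thus provides a function $v(s,\cdot)$ for almost every $s$, and the same selection theorem makes $v$ jointly measurable. The subgradient inequality gives
$$\varepsilon|v|\le h-f(\cdot,x)+v\cdot(x-x^0).$$
On integrating over $\omega'$, we may replace $v$ by $u$ in the last term. Hence $v$ is summable. $\square$

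## APPLICATION

Consider the team problem

$$\text{minimize }Ef(\omega,x(\omega))\text{ over }x\in X, \tag{17}$$

with $f$ satisfying (2) and (3). When (4) holds, a policy is optimal exactly when it has a shadow price, so its optimality can be checked scenario by scenario. When (4) fails at $(x,u)$, the problem with cost $f(\omega,z)-u(\omega)\cdot z$ has the solution $x$ and no shadow price. We describe three situations.

*Hierarchies.* Place the signals at the nodes of a rooted tree, and let each agent see the path from the root to some node. Every $S_i$ is then ordered, which also excludes cycles. So (4) holds when each agent has an arbitrary closed convex feasible set and the agents are coupled by any finite system of linear inequalities.

*Several time parameters.* Let $\mathcal F_{s,t}$, $0\le s,t\le N$, be a two-parameter filtration with the commutation property of Cairoli and Walsh [2], and place an agent at each $(s,t)$. Take $V=\{-N,\dots,-1,1,\dots,N\}$. Put $\mathcal G_S=\mathcal F_{s,t}$, where $s$ and $t$ are largest with $V\cap[-s,t]\subset S$. Then (1) holds, and the agents' sets are intervals of $V$.

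Intervals have no cycle, because two intervals containing the least of the $w_j$ meet $\{w_1,\dots,w_m\}$ in nested sets. Hence (4) holds for all polyhedral domains. With three parameters, the points $(1,1,0)$, $(1,0,1)$, $(0,1,1)$ give a cycle. Thus, for filtrations generated by diffuse signals on a grid with $N\ge1$, the sets $K$ allowed by Corollary 1 are all of them for one parameter, the polyhedra for two, and only the affine sets for three or more.

*Networks with delays.* Let finitely many stations be separated by delays $d(a,b)$ that form a metric. A *schedule* assigns stations and real times to finitely many diffuse signals and finitely many decisions. A decision at station $b$ and time $t$ knows a signal produced at $a$ and time $s$ when $s+d(a,b)\le t$.

*Formula (4) holds for all schedules and all polyhedral domains if and only if $d$ is a tree metric*, that is, any four stations satisfy

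$$d_{13}+d_{24}\le\max\{d_{12}+d_{34},\ d_{14}+d_{23}\}. \tag{18}$$

The absence of cycles under (18) is essentially Tamir's theorem [17]; here is a direct argument. Fix a station $o$, and put $(a|b)=\frac12(d(o,a)+d(o,b)-d(a,b))$. Then (18) gives $(a|c)\ge\min\{(a|b),(b|c)\}$. A decision knows a signal exactly when $(a|b)\ge\alpha+\beta$, where $\alpha=\frac12(s+d(o,a))$ and $\beta=\frac12(d(o,b)-t)$.

In a cycle, take the signal $(a,\alpha)$ with largest $\alpha$. Let $(b,\beta)$ and $(b',\beta')$, with $\beta\le\beta'$, be the two decisions that know it. Let $(a',\alpha')$ be the other signal of the cycle known to the second decision. Then
$$(a'|b)\ge\min\{(a'|b'),(b'|a),(a|b)\}\ge\alpha'+\beta.$$
So the first decision also knows this signal, which is impossible in a cycle.

If (18) fails, produce signals at stations $1,3,4$ at times $-d_{12}$, $-d_{23}$ and $\varepsilon-d_{24}$. Take a decision at station $2$ at time $0$, and decisions at stations $1$ and $3$ when the signal from $4$ arrives. For small $\varepsilon>0$, these decisions know exactly the signals $\{1,3\}$, $\{1,4\}$ and $\{3,4\}$. This is a cycle, and the converse part of the Theorem applies.

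**REMARK.** Assumption (1) cannot simply be dropped. Let two agents observe $\eta$ and $\eta'$, jointly uniform on $\{0<\eta<\eta'<1\}$, and let $f$ be the indicator of $\{z_1+z_2\le0\}$. By Lebesgue's differentiation theorem, every feasible policy satisfies $y_1(t)+y_2(t)\le0$ for almost every $t$. Let $u_1,u_2$ be the densities of the uniform law on $[\frac13,\frac23]$ with respect to the laws of $\eta$ and $\eta'$. Then $u$ is a nonzero subgradient at $x=(\eta,-\eta')$, although the constraint is a.s. inactive there.

The necessity of (A) and (B) for formula (4) has been proved only for diffuse signals. We have also not treated random constraints known to only some of the agents, as [15] does for filtrations. Some condition of relatively complete recourse would then be needed, as the example in [16] already shows for a single agent.
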